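# Momentum Accelerated Multigrid without a Two-Grid Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study momentum accelerated multigrid (MG) cycles of index $k\ge2$ for symmetric positive definite systems with Galerkin coarse matrices and convergent smoothers. The H- and N-cycle theorems of Niu and Hu need the extreme eigenvalues and a small two-grid condition number on every level. We replace both requirements by a bound on one number $K$, the stability constant of the multilevel decomposition with weight $k^{-2(\ell-1)}$ on level $\ell$. An N-cycle that visits the levels in random order uses no spectral information and has, up to a constant, the expected cost of a $k$-fold V-cycle. Its mean-square convergence factor $\rho$ satisfies $\frac1{3(1+K)}\le1-\rho\le\frac{65}{1+K}$, so it converges uniformly if and only if $K$ is bounded. Under a standard smoother condition, a deterministic H-cycle is a uniform preconditioner if the decomposition remains stable with the weights multiplied by $\ell^2$. We complement these results with lower bounds, and give a Poisson hierarchy on which both cycles converge uniformly at linear cost although the two-grid condition numbers are unbounded.

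**Key words.** Multigrid, AMLI-cycle, heavy ball method, Nesterov acceleration, stable decomposition

**AMS subject classifications.** 65N55, 65F08, 65F10, 68W20

## 1. Introduction

When the V-cycle deteriorates as the number of levels $J$ grows, a common remedy is to call the next coarser level $k$ times and accelerate these calls. The algebraic multilevel iteration (AMLI)-cycle of Axelsson and Vassilevski [2] does so with Chebyshev polynomials. With suitable parameters, it converges uniformly if the two-grid condition numbers have a common bound $\kappa_{TG}<k^2$; see [16]. The K-cycle [8, 13] uses a nonlinear Krylov iteration instead and needs no parameters.

Niu and Hu [12] introduced the H- and N-cycle, based on the heavy ball (HB) and Nesterov acceleration (NA) methods. Their main results [12, Theorems 4.1 and 4.3] assume that the extreme eigenvalues are known on all levels and that $\kappa_{TG}$ is small enough for the given $k$. For $k=2$, they report admissible two-grid convergence factors below $0.5464$ and $0.7071$, against $3/4$ for the Chebyshev cycle. A later version, with He [11], dispenses with eigenvalue estimates. All these analyses assume that the two-grid method, or a V-cycle with bounded level difference, converges uniformly on every level.

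In this work, we remove that assumption. Its place is taken by the weighted stability constant $K$ of (2.4), which measures how well vectors on the finest level can be decomposed. For Galerkin hierarchies with convergent smoothers, we prove the following.

- A randomized N-cycle converges uniformly in mean square if and only if $K$ is bounded (Theorem 4.3).
- Under the smoother condition (2.1), a deterministic H-cycle satisfies a spectral equivalence of the kind stated in [12] if a slightly stronger weighted constant is bounded (Theorem 4.1).
- Under (2.1), bounded $K$ is necessary for the uniform convergence of any AMLI-cycle whose polynomials have degree at most $k$ and the classical normalization, however they are tuned (Theorem 5.1).
- Methods that combine smoothing corrections in a prescribed order of levels lose a factor $\sqrt J$ against the randomized cycle in the worst case (Theorem 5.3).

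Neither cycle needs eigenvalues, $\kappa_{TG}$, or $K$. Both stability conditions hold when $\kappa_{TG}<k^2$, and they can hold when $\kappa_{TG}$ is unbounded.

Stable decompositions are the classical tool for additive methods and V-cycles [14, 18]. The iteration behind our N-cycle is the accelerated coordinate descent method of Qu and Richtárik [15] (see also [1, 5]), applied to Griebel's expanded multilevel system [6]. Its basic estimate, Lemma 3.2, is theirs. Griebel and Oswald [7] analyzed accelerated random subspace corrections with known spectral bounds. What we add for this cycle is the geometric sampling of levels with an implementation at MG cost, the converse estimate, and the comparison with other cycles.

Section 2 defines $K$ and relates it to two-grid theory. Section 3 analyzes the two momentum iterations, and section 4 builds the cycles from them. Lower bounds are proved in section 5. Examples and conclusions follow in sections 6 and 7.

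## 2. Preliminaries

For a symmetric positive definite (SPD) matrix $G$, we write $\|x\|_G^2=x^TGx$. The relation $X\preceq Y$ means that $Y-X$ is positive semidefinite. Throughout, $k\ge2$ is an integer and
$$N_\ell=k^{\ell-1},\qquad\text{so that}\qquad N_1+\dots+N_\ell\le 2N_\ell .$$

### 2.1. Multigrid

Let $A$ be SPD and let $x^*$ solve $Ax=b$. A *hierarchy* with $J\ge2$ levels consists of full-rank prolongations $P_\ell\in\mathbb R^{n_\ell\times n_{\ell+1}}$ with $n_\ell>n_{\ell+1}\ge1$, the matrices $A_1=A$ and $A_{\ell+1}=P_\ell^TA_\ell P_\ell$, and smoothers $M_\ell$ with $\|I-M_\ell A_\ell\|_{A_\ell}<1$ and $M_J=A_J^{-1}$. Put $\mathcal P_1=I$, $\mathcal P_\ell=P_1\cdots P_{\ell-1}$, and
$$S_\ell=M_\ell+M_\ell^T-M_\ell A_\ell M_\ell^T,\qquad \bar S_\ell=M_\ell+M_\ell^T-M_\ell^TA_\ell M_\ell .$$
Both symmetrized smoothers are SPD and bounded above by $A_\ell^{-1}$.

For the recursive cycles, but not for the randomized N-cycle, we also assume that for some $\gamma\ge1$ and all $\ell$,
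$$\|I-(1+\gamma^{-1})M_\ell A_\ell\|_{A_\ell}\le1. \tag{2.1}$$
Expanding this bound for the operator and for its $A_\ell$-adjoint shows that it is equivalent to $M_\ell^TA_\ell M_\ell\preceq\gamma\bar S_\ell$, and also to $M_\ell A_\ell M_\ell^T\preceq\gamma S_\ell$. Hence
$$\|M_\ell^TA_\ell u\|^2_{\bar S_\ell^{-1}}\le\gamma\|u\|_{A_\ell}^2,\qquad \bar S_\ell\preceq M_\ell+M_\ell^T\preceq(1+\gamma)S_\ell. \tag{2.2}$$
A symmetric smoother $M_\ell\preceq A_\ell^{-1}$ has $\gamma=1$. For Gauss–Seidel, the maximal number of nonzeros per row is an admissible $\gamma$.

**Algorithm 2.1** Recursive cycle $B_\ell b$, with coarse solvers $\hat B_{\ell+1}$

1. If $\ell=J$, return $A_J^{-1}b$.
2. Presmoothing: $x\leftarrow M_\ell b$.
3. Coarse-grid correction: $x\leftarrow x+P_\ell\hat B_{\ell+1}P_\ell^T(b-A_\ell x)$.
4. Postsmoothing: return $x+M_\ell^T(b-A_\ell x)$.

The next lemma describes one level. We drop the index $\ell$ and write $\hat B=\hat B_{\ell+1}$ and $A_c=A_{\ell+1}$. We use the standard identity
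$$\|x\|_{C^{-1}}^2=\min_{\sum Z_iv_i=x}\sum_i\|v_i\|^2_{C_i^{-1}},\qquad C=\sum_iZ_iC_iZ_i^T, \tag{2.3}$$
valid when $C$ and the $C_i$ are SPD. It follows from the Cauchy–Schwarz inequality, with equality at $v_i=C_iZ_i^TC^{-1}x$.

**Lemma 2.1.** *Assume (2.1), and let $\hat B\preceq A_c^{-1}$ be SPD. Then $B$ is SPD and $B\preceq A^{-1}$. Moreover:*

*(a) Every splitting $u=v+Pw$ satisfies*
$$\|u\|^2_{B^{-1}}\le2\gamma\|u\|_A^2+2\|v\|^2_{S^{-1}}+\|w\|^2_{\hat B^{-1}}.$$

*(b) Every $u$ has a splitting $u=v+Pw$ with*
$$\|u\|^2_{B^{-1}}\ge\frac{\|v\|^2_{S^{-1}}}{10\gamma^2}+\|w\|^2_{\hat B^{-1}}-\frac14\|w\|^2_{A_c}.$$

*Proof.* Let $E=I-MA$, with $A$-adjoint $E^*=I-M^TA$. From $I-BA=E^*(I-P\hat BP^TA)E$ we obtain $B\preceq A^{-1}$ and $B=\bar S+(E^*P)\hat B(E^*P)^T$. By (2.3),
$$\|u\|^2_{B^{-1}}=\min_w\big(\|g\|^2_{\bar S^{-1}}+\|w\|^2_{\hat B^{-1}}\big),\qquad g=u-E^*Pw.$$

For (a), write $g=M^TAu+E^*v$. With $X=E^*E$, we have
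$$\big(\bar S-E^*S(E^*)^T\big)A=(I-X)-(X-X^2)=(I-X)^2 .$$
Thus $E^*S(E^*)^T\preceq\bar S$, which gives $\|E^*v\|_{\bar S^{-1}}\le\|v\|_{S^{-1}}$. The term $M^TAu$ is bounded by (2.2).

For (b), take the minimizing $w$. Then $v=g-M^TAPw$, and (2.2) gives
$$\|v\|^2_{S^{-1}}\le(1+\gamma)(1+4\gamma)\big(\|g\|^2_{\bar S^{-1}}+\tfrac14\|w\|^2_{A_c}\big).$$
The factor is at most $10\gamma^2$. ∎

### 2.2. Weighted Decompositions

A *decomposition* of $x$ is a tuple $\mathbf v=(v_1,\dots,v_J)$ with $x=\sum_\ell\mathcal P_\ell v_\ell$. For positive numbers $\eta_1,\dots,\eta_J$, define
$$K_\eta=\max_{\|x\|_A=1}\ \min_{\sum\mathcal P_\ell v_\ell=x}\ \sum_{\ell=1}^J\frac{\|v_\ell\|^2_{S_\ell^{-1}}}{\eta_\ell N_\ell^2}. \tag{2.4}$$
When all $\eta_\ell=1$, we write $K$ for $K_\eta$ and $\|\mathbf v\|_*^2$ for the sum. By (2.3),
$$K_\eta^{-1}=\lambda_{\min}(C_\eta A),\qquad C_\eta=\sum_\ell\eta_\ell N_\ell^2\,\mathcal P_\ell S_\ell\mathcal P_\ell^T. \tag{2.5}$$
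Again we write $C$ when all $\eta_\ell=1$.

Let $\delta_\ell$ be the two-grid convergence factor on level $\ell$, and put $\kappa_{TG}=\max_{\ell<J}(1-\delta_\ell)^{-1}$. The two-grid identity of [4] states that
$$\frac1{1-\delta_\ell}=\max_{u\ne0}\frac{\|(I-\pi_\ell)u\|^2_{S_\ell^{-1}}}{\|u\|^2_{A_\ell}}, \tag{2.6}$$
where $\pi_\ell$ is the $S_\ell^{-1}$-orthogonal projection onto the range of $P_\ell$.

**Proposition 2.2.** *Every hierarchy satisfies*
$$K_\eta\le\kappa_{TG}\sum_{\ell=1}^J\frac1{\eta_\ell}\Big(\frac{\kappa_{TG}}{k^2}\Big)^{\ell-1}.$$

*Proof.* Since $A_\ell\preceq S_\ell^{-1}$, (2.6) gives $\|I-\pi_\ell\|_{A_\ell}^2\le\kappa_{TG}$. A projection other than $0$ and $I$ has the same Hilbert space norm as its complement [19], so $\|\pi_\ell\|^2_{A_\ell}\le\kappa_{TG}$ as well. Set $u_1=x$, $P_\ell u_{\ell+1}=\pi_\ell u_\ell$, $v_\ell=(I-\pi_\ell)u_\ell$ for $\ell<J$, and $v_J=u_J$. Then $\|v_\ell\|^2_{S_\ell^{-1}}\le\kappa_{TG}^\ell\|x\|_A^2$. ∎

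## 3. Momentum Acceleration Methods

We now prove one estimate for each of the two momentum iterations.

### 3.1. Heavy Ball Method with Averaging

For $\lambda_{\min}=0$ and $\lambda_{\max}=1$, the HB parameters in [12] are $\alpha=4$ and $\beta=1$. With the first step below, the error polynomials are the Chebyshev polynomials $T_i(1-2t)$. The last iterate treats small eigenvalues well but leaves some larger ones uncorrected. We therefore add a small multiple of the mean of the iterates.

**Algorithm 3.1** Averaged HB method $\hat Bb$, with preconditioner $B$ and $0<\eta\le\frac12$

1. Set $x^0=0$ and $x^1=2Bb$.
2. For $i=1,\dots,k-1$, set $x^{i+1}=x^i+4B(b-Ax^i)+(x^i-x^{i-1})$.
3. Return $\frac{1-\eta}2x^k+\frac\eta{2k}\big(x^1+\dots+x^{k-1}+\frac12x^k\big)$.

**Lemma 3.1.** *If $B\preceq A^{-1}$ is SPD, then $\hat B$ is SPD and*
$$A\preceq\hat B^{-1}\preceq\frac{B^{-1}}{(1-\eta)k^2}+\frac4\eta A .$$

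*Proof.* Write an eigenvalue of $BA$ as $t=\sin^2\theta$ with $0<\theta\le\pi/2$. Since $1-T_i(1-2t)=2\sin^2i\theta$, summing the iterates gives $\hat BA=f(BA)$, where
$$f(t)=(1-\eta)\sin^2k\theta+\eta\Big(\frac12-\frac{\sin2k\theta\,\cos\theta}{4k\sin\theta}\Big).$$
The bracket is the trapezoidal mean of $\sin^2i\theta$ over $0\le i\le k$, so it lies in $[0,1]$. Hence $f\le1$.

Let $y=k^2t$. If $y\ge1$, the bracket is at least $1/4$, so $f\ge\eta/4$. If $y\le1$, Taylor's formula with $T_k'(1)=k^2$ and $|T_k''|\le k^4/3$ on $[-1,1]$ gives
$$\sin^2k\theta\ge y-\frac{y^2}3\ge\frac{y}{1+y/2}.$$
In both cases,
$$1\le\frac1{f(t)}\le\frac1{(1-\eta)k^2t}+\frac4\eta .$$
The claim follows because $BA$ is $A$-self-adjoint. ∎

The lemma needs no lower bound on the spectrum of $BA$. This is what allows badly conditioned coarse levels.

### 3.2. Nesterov Acceleration over the Levels

The second iteration keeps one momentum sequence for the whole hierarchy. Let $N=\sum_{\ell=1}^JN_\ell\ge3$ and $p_\ell=N_\ell/N$. Define
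$$s_0=N,\qquad s_{t+1}=\tfrac12\Big(1+\sqrt{1+4s_t^2}\Big),\qquad\sigma_t=s_t^2-s_t .$$
Then $\sigma_{t+1}=s_t^2$ and $\frac12\le s_{t+1}-s_t\le1$.

**Algorithm 3.2** NA method with random levels

Set $x^0=z^0=0$. For $t=0,1,\dots$:

1. Set $y^t=x^t+(z^t-x^t)/s_t$.
2. Draw a level $\ell$ with probability $p_\ell$, independently of the past.
3. Compute $d=S_\ell\mathcal P_\ell^T(b-Ay^t)$.
4. Set $x^{t+1}=y^t+\mathcal P_\ell d$ and $z^{t+1}=z^t+s_tp_\ell\mathcal P_\ell d$.

Recording each $d$ in component $\ell$ defines decompositions $\mathbf x^t$ and $\mathbf z^t$ of $x^t$ and $z^t$. Let $F(x)=\|x^*-x\|_A^2$. The following estimate is [15, Lemma 3.2] in our setting. We include the proof for completeness.

**Lemma 3.2.** *For every vector $w$ with decomposition $\mathbf w$, the quantity*
$$\Phi_t=\mathbb E\big[\sigma_t\big(F(x^t)-F(w)\big)+N^2\|\mathbf z^t-\mathbf w\|_*^2\big]$$
*is nonincreasing in $t$.*

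*Proof.* Condition on the past and drop the index $t$. Put $r=b-Ay$ and $g=\sum_\ell p_\ell\|\mathcal P_\ell^Tr\|_{S_\ell}^2$. Since $S_\ell\preceq A_\ell^{-1}$, we have $\mathbb EF(x^{t+1})\le F(y)-g$. Expanding the square gives
$$N^2\,\mathbb E\|\mathbf z^{t+1}-\mathbf w\|_*^2=N^2\|\mathbf z-\mathbf w\|_*^2+2s\,r^T(z-w)+s^2g .$$
Moreover, $z-w=(y-w)+(s-1)(y-x)$ and $\nabla F(y)=-2r$. By convexity,
$$s^2F(y)+2s\,r^T(z-w)\le sF(w)+(s^2-s)F(x).$$
Multiply the first inequality by $s^2=\sigma_{t+1}$ and combine the three relations. ∎

## 4. Momentum Accelerated Multigrid Cycles

This section contains the two main theorems.

### 4.1. Averaged H-cycle

Fix positive $\eta_1,\dots,\eta_J$ with
$$\sum_\ell\eta_\ell\le\tfrac12,\qquad\eta_{\ell+1}\ge\eta_\ell/2. \tag{4.1}$$
The default choice is $\eta_\ell=1/((\ell+1)(\ell+2))$, which does not depend on the problem.

**Algorithm 4.1** Averaged H-cycle $B_\ell^H$

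Use Algorithm 2.1 with $\hat B_J=A_J^{-1}$. For $\ell+1<J$, define $\hat B_{\ell+1}$ by Algorithm 3.1 with matrix $A_{\ell+1}$, preconditioner $B^H_{\ell+1}$, and $\eta=\eta_\ell$.

This is a linear cycle with $k$ recursive calls per level.

**Theorem 4.1.** *Assume (2.1) and (4.1). Then $B_1^H$ is SPD and*
$$x^TAx\le x^T(B_1^H)^{-1}x\le128\gamma\,(\eta_1^{-1}+K_\eta)\,x^TAx. \tag{4.2}$$
*More precisely, let $\mathbf v$ be any decomposition of $x$, and put $u_J=v_J$ and $u_\ell=v_\ell+P_\ell u_{\ell+1}$. Then*
$$x^T(B_1^H)^{-1}x\le4\gamma\|x\|_A^2+4\|\mathbf v\|_*^2+9\gamma\sum_{\ell<J}\frac{\|u_{\ell+1}\|^2_{A_{\ell+1}}}{\eta_\ell N_\ell^2}. \tag{4.3}$$

*Proof.* By induction, Lemmas 2.1 and 3.1 show that each $B_\ell^H$ is SPD with $B_\ell^H\preceq A_\ell^{-1}$. The bounds of Lemma 3.1 hold trivially for $\hat B_J$.

Let $a_\ell=u_\ell^T(B_\ell^H)^{-1}u_\ell$. Then $a_J=\|v_J\|^2_{S_J^{-1}}$, and the two lemmas give
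$$a_\ell\le2\gamma\|u_\ell\|^2_{A_\ell}+2\|v_\ell\|^2_{S_\ell^{-1}}+\frac4{\eta_\ell}\|u_{\ell+1}\|^2_{A_{\ell+1}}+\frac{a_{\ell+1}}{(1-\eta_\ell)k^2}.$$
We iterate this inequality, using $\prod_j(1-\eta_j)\ge\frac12$. The terms from level $\ell$ acquire a factor of at most $2/N_\ell^2$. In particular, the total coefficient of $\|u_{\ell+1}\|^2_{A_{\ell+1}}$ is at most
$$\frac8{\eta_\ell N_\ell^2}+\frac{4\gamma}{N_{\ell+1}^2}\le\frac{9\gamma}{\eta_\ell N_\ell^2}.$$
This proves (4.3).

Now let $\|x\|_A=1$ and let $\mathbf v$ attain the minimum in (2.4). Put $\omega_\ell=(\eta_\ell N_\ell^2)^{-1/2}$, so that $\omega_{\ell+1}\le\omega_\ell/\sqrt2$. From $\mathcal P_{\ell+1}u_{\ell+1}=x-\sum_{j\le\ell}\mathcal P_jv_j$ and $A_j\preceq S_j^{-1}$, we obtain
$$\omega_\ell\|u_{\ell+1}\|_{A_{\ell+1}}\le2^{-(\ell-1)/2}\omega_1+\sum_{j\le\ell}2^{-(\ell-j)/2}\omega_j\|v_j\|_{S_j^{-1}}.$$
By Young's convolution inequality, the sum in (4.3) is at most
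$$\big(\sqrt2\,\omega_1+(2+\sqrt2)K_\eta^{1/2}\big)^2\le14(\eta_1^{-1}+K_\eta).$$
Since $\eta_\ell\le\frac12$, the first two terms of (4.3) add up to at most $2\gamma(\eta_1^{-1}+K_\eta)$. This proves (4.2). ∎

**Remark 4.2.** With the default $\eta_\ell$, Proposition 2.2 bounds $K_\eta$ independently of $J$ for each fixed $\kappa_{TG}<k^2$. Thus the theorem covers the whole range of the tuned Chebyshev cycle, and section 6 shows that it covers more. The choice $\eta_\ell=1/(2J)$ gives the constant $256\gamma J(1+K)$ in (4.2). Finally, (2.1) can always be arranged by doubling the smoothing work. Indeed, replacing $M_\ell$ by $S_\ell$ gives $\gamma=1$ and does not increase $K_\eta$, because $2S_\ell-S_\ell A_\ell S_\ell\succeq S_\ell$.

### 4.2. Randomized N-cycle

One *randomized N-cycle* consists of $N$ steps of Algorithm 3.2, so it visits level $\ell$ on average $k^{\ell-1}$ times. To keep coarse steps off the fine grid, we combine the change of variables of [5, 9] with the usual MG correction scheme. The arrays $X_j$ and $G_j$ below have two columns.

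**Algorithm 4.2** Randomized N-cycle with $T$ steps

1. Set $c=1$, $X_1=0$ and $G_1=[b,\,0]$.
2. For $t=0,\dots,T-1$, draw $\ell$ with probability $p_\ell$ and do the following.
   - While $c>\ell$: set $X_{c-1}\leftarrow X_{c-1}+P_{c-1}X_c$ and decrease $c$ by one.
   - While $c<\ell$: set $G_{c+1}\leftarrow P_c^T(G_c-A_cX_c)$ and $X_{c+1}\leftarrow0$, and increase $c$ by one.
   - Set $d=S_\ell(G_\ell-A_\ell X_\ell)[1,\ s_t^{-2}]^T$.
   - Set $X_\ell\leftarrow X_\ell+d\,[s_tp_\ell,\ s_t^2(1-s_tp_\ell)]$.
3. Move to $c=1$ as in step 2 and return $X_1[1,\ \sigma_T^{-1}]^T$.

Let $W_\ell$ bound the cost of applying $A_\ell$, $S_\ell$, $P_\ell$ and $P_\ell^T$ and of updating a vector on level $\ell$. The usual work bound for the $k$-fold V-cycle ($k$V-cycle) is $O(\sum_\ell N_\ell W_\ell)$. Define the mean-square convergence factor
$$\rho=\max_{x^*\ne0}\frac{\mathbb E\|x^*-x^N\|_A^2}{\|x^*\|_A^2}.$$
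Applying $j$ independent cycles to successive residual equations multiplies the expected squared error by at most $\rho^j$.

**Theorem 4.3.** *For every hierarchy,*
$$\frac1{3(1+K)}\le1-\rho\le\frac{65}{1+K}. \tag{4.4}$$
*Thus $\rho$ is bounded away from $1$ on a family of hierarchies if and only if $K$ is bounded on it. For every integer $m\ge1$, Algorithm 4.2 with $T=mN$ computes $x^{mN}$ with expected work $O(m\sum_\ell N_\ell W_\ell)$, and*
$$\mathbb E\|x^*-x^{mN}\|_A^2\le\frac{9(1+K)}{(m+3)^2}\|x^*\|_A^2. \tag{4.5}$$

*Proof.* **Implementation.** Let $u^t=\sigma_t(x^t-z^t)$. In Algorithm 3.2,
$$y^t=z^t+s_t^{-2}u^t,\qquad u^{t+1}=u^t+s_t^2(1-s_tp_\ell)\mathcal P_\ell d .$$
Hence Algorithm 4.2 maintains the relations
$$[z^t,\,u^t]=\sum_{j\le c}\mathcal P_jX_j,\qquad G_j=\mathcal P_j^T\Big([b,\,0]-A\sum_{i<j}\mathcal P_iX_i\Big)\quad(j\le c),$$
and it returns $x^T$. Apart from the first and last sweeps, a step incurs the cost $O(W_j)$ only if the current or the previous draw is at most $j$. This has probability at most $4N_j/N$, which gives the work bound.

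**Sufficiency.** Normalize $F(0)=\|x^*\|_A^2=1$. We have $\sigma_0\le N^2$ and, since $mN\ge3$,
$$\sigma_{mN}\ge\big(N+(mN-1)/2\big)^2\ge N^2(1+m/3)^2 .$$
Apply Lemma 3.2 to $w=\tau x^*$, $0\le\tau\le1$, with a decomposition satisfying $\|\mathbf w\|_*^2\le\tau^2K$. This gives
$$\mathbb EF(x^{mN})\le(1-\tau)^2+\frac9{(m+3)^2}\big(2\tau-\tau^2+\tau^2K\big).$$
Taking $\tau=1$ proves (4.5). Taking $m=1$ and $\tau=7/(7+9K)$ gives
$$1-\rho\ge\frac{49}{16(7+9K)}\ge\frac1{3(1+K)} .$$

**Necessity.** By (2.5), we can choose $x^*$ with $CAx^*=x^*/K$ and $\|x^*\|_A=1$. Then $b^TCb=1/K$. Let
$$\Gamma=\max_{0\le t\le N}\mathbb E\big[1-F(x^t)\big]\ge0 .$$
Lemma 3.2 with $\mathbf w=0$, together with $\sigma_N\le4N^2$, gives $\mathbb E\|\mathbf z^t\|_*^2\le4\Gamma$ for $t\le N$.

To transfer this bound to $\mathbf x^t$, note that each component satisfies
$$\sigma_{t+1}x_\ell^{t+1}=\sigma_tx^t_\ell+s_tz_\ell^t+\frac{s_t}{p_\ell}(z_\ell^{t+1}-z_\ell^t).$$
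Summation gives a representation of the type used in [5]:
$$\sigma_tx_\ell^t=\sum_{i=1}^{t-1}\Big(s_i-\frac{s_i-s_{i-1}}{p_\ell}\Big)z_\ell^i+\frac{s_{t-1}}{p_\ell}z_\ell^t .$$
Since $1/p_\ell\le N\le s_i$, the coefficient in the sum lies in $[0,s_i]$ and the last one lies in $[0,\sigma_t]$, for every $\ell$. Also $\sum_{i<t}s_i=\sigma_t-\sigma_0$. Therefore
$$\mathbb E\|\mathbf x^t\|_*\le2\max_{i\le t}\mathbb E\|\mathbf z^i\|_*\le4\sqrt\Gamma\qquad(t\le N).$$
Finally, the Cauchy–Schwarz inequality gives
$$1-F(x^t)\le2b^Tx^t\le2(b^TCb)^{1/2}\|\mathbf x^t\|_* .$$
Thus $\Gamma\le8\sqrt{\Gamma/K}$, that is, $\Gamma\le64/K$. It follows that $1-\rho\le\min\{1,64/K\}\le65/(1+K)$. ∎

**Remark 4.4.** If $\kappa_{TG}<k^2$, then $K\le\kappa_{TG}/(1-\kappa_{TG}/k^2)$ by Proposition 2.2. In general, (4.5) shows that the work of $O(\sqrt{1+K})$ cycles, run without restarting the momentum, reduces the mean-square error by any fixed factor.

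## 5. Lower Bounds

We first compare our cycles with AMLI-cycles on a given hierarchy. We then treat a larger class of methods in the worst case.

### 5.1. AMLI-cycles

A *normalized AMLI-cycle of degree $k$* is Algorithm 2.1 with
$$\hat B_{\ell+1}A_{\ell+1}=f_\ell(B_{\ell+1}A_{\ell+1}),$$
where $f_\ell$ is a polynomial of degree at most $k$, $f_\ell(0)=0$, and $0<f_\ell\le1$ on $(0,1]$. The polynomials may depend on the hierarchy in any way. This class contains the $k$V-cycle, Algorithm 4.1, and the cycle with the Chebyshev polynomials of [2].

**Theorem 5.1.** *Assume (2.1). If a normalized AMLI-cycle of degree $k$ satisfies $B_1^{-1}\preceq\kappa A$, then $K\le10\gamma^2\kappa$.*

*Proof.* We claim that each $f=f_\ell$ satisfies
$$\frac1{f(t)}\ge\frac1{k^2t}+\frac14,\qquad0<t\le1. \tag{5.1}$$
The trigonometric polynomial $g(\theta)=1-2f(\sin^2\theta)$ has degree at most $2k$, with $|g|\le1$ and $g(0)=1$. The Bernstein–Szegő inequality [3] states that $g'^2+4k^2g^2\le4k^2$. Hence $\arccos g(\theta)\le2k\theta$, and so $f(\sin^2\theta)\le\sin^2k\theta$ for $0<\theta\le\pi/(2k)$.

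The function $\phi(\theta)=\sin^{-2}\theta-\theta^{-2}=\frac13+\frac{\theta^2}{15}+\cdots$ increases on $(0,\pi)$. On the stated range, therefore,
$$\frac1{\sin^2k\theta}-\frac1{k^2\sin^2\theta}=\phi(k\theta)-\frac{\phi(\theta)}{k^2}\ge\frac14 .$$
This proves (5.1) for $t\le\sin^2(\pi/(2k))$. It also shows that the right-hand side of (5.1) is at most $1$ at that endpoint, and hence beyond it. Since $f\le1$, the claim follows.

By (5.1), $\hat B_{\ell+1}^{-1}\succeq k^{-2}B_{\ell+1}^{-1}+\frac14A_{\ell+1}$. Starting from $u_1=x$, Lemma 2.1(b) then yields splittings $u_\ell=v_\ell+P_\ell u_{\ell+1}$ with
$$\|u_\ell\|^2_{B_\ell^{-1}}\ge\frac{\|v_\ell\|^2_{S_\ell^{-1}}}{10\gamma^2}+k^{-2}\|u_{\ell+1}\|^2_{B_{\ell+1}^{-1}} .$$
With $v_J=u_J$, we obtain $\|\mathbf v\|_*^2\le10\gamma^2\|x\|^2_{B_1^{-1}}\le10\gamma^2\kappa\|x\|_A^2$. ∎

**Remark 5.2.** Theorems 4.3 and 5.1 give $1-\rho\ge1/(33\gamma^2\kappa)$. For bounded $\gamma$, the randomized N-cycle therefore converges uniformly whenever some normalized AMLI-cycle of degree $k$ does.

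### 5.2. The Order of the Levels

A *span method* builds a list of corrections. A step on level $\ell$ appends
$$\mathcal P_\ell G\,\mathcal P_\ell^T(\alpha b-Ay),\qquad G\in\{M_\ell,M_\ell^T\},$$
where $\alpha\in\mathbb R$ and $y$ is a linear combination of earlier corrections. The output is a linear combination of all corrections. The coefficients may depend on the problem in any way.

The $k$V-, AMLI-, K-, H- and N-cycles, started from zero, are span methods, with or without an outer Krylov iteration. Indeed, forming residuals and restricting them keeps every right-hand side on level $\ell$ in the form $\mathcal P_\ell^T(\alpha b-Ay)$. An application of $S_\ell$ counts as two steps.

The next construction starts from the classical tridiagonal example [10]. Adapting such a chain to the order of the queries is an idea used for finite sums in [17].

**Theorem 5.3.** *Let $J\ge3$ and $m\ge1$ be integers. Fix a sequence of levels in which each $\ell$ occurs at most $mN_\ell$ times. There are a $J$-level hierarchy with $\gamma=1$ and*
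$$K\le\max\{1,\ 10^6m^2/J\},$$
*and a vector $b\ne0$, such that every span method following this sequence returns an $x$ with $\|x^*-x\|_A^2\ge\frac12\|x^*\|_A^2$.*

*Proof.* Put $L=J-1$, $q=\lfloor L/2\rfloor\ge L/3$, $h_\ell=k^{L-\ell}$ and $\Lambda=mN_L=mN_\ell h_\ell$.

**Step 1: stretching the sequence.** Write the sequence as a word, delete the letters $J$, and append $6\Lambda$ blanks. An *$\ell$-run* is a maximal interval of positions not containing the letter $\ell$. It is *long* if its length is at least $h_\ell$. A position is *$\ell$-good* if it lies in a long $\ell$-run.

As long as some position is good for fewer than $q$ of the levels $1,\dots,L$, insert a blank next to it. Such a position lies in a short run for at least $L-q\ge L/2$ levels. Each insertion therefore increases
$$\sum_{\ell\le L}\ \sum_{\ell\text{-runs}}\min\{\text{length},h_\ell\}$$
by at least $L/2$. This sum never exceeds $\sum_\ell(mN_\ell+1)h_\ell\le2L\Lambda$, so there are at most $4\Lambda$ insertions.

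The final word has length $\nu\in[6\Lambda,12\Lambda]$. All its nonblank positions are at most $\nu/2$, and every position is good for at least $q$ levels.

**Step 2: the hierarchy.** On $\mathbb R^\nu$, let $(Du)_i=u_i-u_{i-1}$ with $u_0=0$. Let $e_i$ be the coordinate vectors, with $e_0=0$. Let $\Pi_\ell$ be the orthogonal projection onto the span of those $e_i-e_{i-1}$ for which position $i$ does not carry the letter $\ell$. Put
$$H_\ell=\tfrac12\Pi_\ell+\tfrac18D^TD .$$
This matrix is SPD and $H_\ell\preceq I$.

Choose any integers $d_1>\dots>d_J\ge1$. Level $\ell\le L$ is $\mathbb R^\nu\oplus\mathbb R^{d_\ell}$, with $M_\ell=H_\ell\oplus I$. Level $J$ is $\{0\}\oplus\mathbb R^{d_J}$. The prolongations are the coordinate inclusions, $A_\ell=I$, and $b=x^*=(\mathbf 1,0)$. Then $\gamma=1$ and $S_\ell\succeq M_\ell$.

**Step 3: the error.** All corrections vanish in the second summand, so steps on level $J$ give zero. Let $U_i=\operatorname{span}(e_1,\dots,e_i)$. Suppose that position $i$ carries the letter $\ell$ and that $y\in U_{i-1}$.

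The generators $e_a-e_{a-1}$ with $a<i$ lie in $U_{i-1}$. Those with $a>i$ are orthogonal to both $U_{i-1}$ and $\mathbf 1$. Hence $\Pi_\ell(\alpha\mathbf 1-y)\in U_{i-1}$. Also $D^TD(\alpha\mathbf 1-y)\in U_i$, because $D^TD$ is tridiagonal and $D^TD\mathbf 1=e_1$.

By induction, the correction made at position $i$ lies in $U_i$. The output therefore vanishes in at least half of the $\nu$ coordinates, which proves the error bound.

**Step 4: the bound on $K$.** The matrix $C$ is block diagonal, and its second block dominates $I$. The quadratic form of its first block is at least
$$\mathcal E(u)=\tfrac12\sum_{\ell\le L}N_\ell^2\|\Pi_\ell u\|_2^2+\tfrac18N_L^2\|Du\|_2^2 .$$
We bound each coordinate of $u$ in terms of $\mathcal E(u)$. Fix $j$, and let $\chi$ be the indicator vector of $\{1,\dots,j\}$, so that $u_j=\chi^TDu$.

Set $g_\ell(i)=1/q$ if $i\le j$ and $\ell$ is among the $q$ smallest levels for which $i$ is good. Otherwise set $g_\ell(i)=0$. Then $\sum_\ell g_\ell=\chi$. The vector $g_\ell$ can jump only after position $j$ or next to a letter in $\{1,\dots,\ell\}$. Hence
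$$\|D^Tg_\ell\|_1\le\frac{4mN_\ell+1}q\le\frac\nu{qh_\ell}.$$

Split each long $\ell$-run into cells with lengths in $[h_\ell,2h_\ell)$. On a cell of length $s$, with local index $a=1,\dots,s$, define
$$\psi_\ell(a)=(\text{mean of }g_\ell\text{ on the cell})\cdot\frac{6a(s+1-a)}{(s+1)(s+2)},$$
and put $\psi_\ell=0$ outside the cells. The parabola has mean $1$, vanishes at $a=0$ and $a=s+1$, and has increments of size at most $6/s$. Consequently,
$$\|D^T\psi_\ell\|_\infty\le\frac6{qh_\ell}.$$
Since $\psi_\ell$ vanishes at the letters $\ell$, the vector $D^T\psi_\ell$ lies in the range of $\Pi_\ell$.

The remainder $r_\ell=g_\ell-\psi_\ell$ is supported on the cells and sums to zero on each of them. As $D^{-1}$ forms partial sums,
$$\|D^{-1}r_\ell\|_\infty\le\frac{2h_\ell}q,\qquad\|D^Tr_\ell\|_1\le\frac{7\nu}{qh_\ell}.$$
For $\ell\le\ell'$, it follows that
$$|r_\ell^Tr_{\ell'}|=\big|(D^Tr_\ell)^TD^{-1}r_{\ell'}\big|\le14\nu q^{-2}2^{\ell-\ell'} .$$
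Thus $r=\sum_\ell r_\ell$ satisfies $\|r\|_2^2\le42\nu L/q^2$.

Now $u_j=\sum_\ell(D^T\psi_\ell)^T\Pi_\ell u+r^TDu$. By the Cauchy–Schwarz inequality,
$$u_j^2\le\Big(2\sum_\ell\frac{\|D^T\psi_\ell\|_2^2}{N_\ell^2}+\frac{8\|r\|_2^2}{N_L^2}\Big)\mathcal E(u)\le\frac{408\,\nu L}{q^2N_L^2}\,\mathcal E(u).$$
Sum over $j$, and use $\nu\le12mN_L$, $q\ge L/3$ and $L\ge2J/3$. This gives $\|u\|_2^2\le10^6m^2J^{-1}\mathcal E(u)$, and (2.5) completes the proof. ∎

**Remark 5.4.** Consider all hierarchies with $\gamma=1$ and $K\le K_0$, where $K_0\ge1$. A span method with a prescribed order needs $m>10^{-3}\sqrt{JK_0}$ to bring the relative squared error below one half on all of them. Conjugate gradients preconditioned by the H-cycle with $\eta_\ell=1/(2J)$ attains this order, by Remark 4.2. The randomized N-cycle needs only $m=O(\sqrt{K_0})$. In particular, bounded $K$ alone does not guarantee uniform convergence for any of the standard cycles of index $k$.

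Randomization cannot improve the weights or the dependence on $K$ further.

**Proposition 5.5.** *For all integers $m\ge1$ and $1\le j<J$, there are a hierarchy and a vector $b\ne0$ with the following properties. For all positive weights,*
$$K_\eta\le\max\{\eta_1^{-1},\ 64m^2/\eta_j\}.$$
*Every span method, with a possibly random or adaptive order, that makes on average at most $mN_\ell$ steps on each level $\ell$ satisfies $\mathbb E\|x^*-x\|_A^2\ge\frac12\|x^*\|_A^2$.*

*Proof.* Repeat Step 2 with $\nu=4mN_j$ and $H_\ell=\frac14D^TD$, keeping the summand $\mathbb R^\nu$ only on the levels $\ell\le j$. The bound on $K_\eta$ follows from $D^TD\succeq\nu^{-2}I$. Each step on these levels extends the support of the corrections by at most one coordinate, and steps on the other levels give zero. The expected number of steps on the levels $\ell\le j$ is at most $2mN_j=\nu/2$. ∎

## 6. Examples

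In both examples, the H-cycle uses the default $\eta_\ell$.

**Example 6.1** (unbounded two-grid condition numbers). Discretize the Dirichlet Poisson problem on the unit cube by trilinear elements with $h=2^{-J}$. Coarsen only the first two coordinates, so that level $\ell$ has mesh size $H_\ell=2^{\ell-1}h$ in these and $h$ in the third. Use the damped point Jacobi smoother $M_\ell=\frac1{27}\operatorname{diag}(A_\ell)^{-1}$ for $\ell<J$, and take $k=2$. Then $\gamma=1$. Uniformly in $\ell$ and $h$, the quantity $\|w\|^2_{S_\ell^{-1}}$ is equivalent to $h^{-2}\|w\|_{L^2}^2$ for $\ell<J$, and bounded by a multiple of it for $\ell=J$.

Let $Q_\ell$ be the $L^2$ projection onto the bilinear space of level $\ell$ in the first two variables, with $Q_{J+1}=0$. The classical multilevel estimates [14, 18] state that, for $\varphi\in H^1_0((0,1)^2)$,
$$\sum_\ell H_\ell^{-2}\|(Q_\ell-Q_{\ell+1})\varphi\|_{L^2}^2\le c\,|\varphi|_{H^1}^2,\qquad|Q_\ell\varphi|_{H^1}\le c\,|\varphi|_{H^1}.$$
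Take $v_\ell=(Q_\ell-Q_{\ell+1})x$, so that $u_\ell=Q_\ell x$, and integrate over the third variable. Since $N_\ell h=H_\ell$ and $Q_\ell$ commutes with $\partial_3$, both $\|\mathbf v\|_*$ and $\|u_\ell\|_{A_\ell}$ are bounded by a constant times $\|x\|_A$. By (4.3) and (4.4), both cycles converge uniformly. The coarsest matrix is tridiagonal and $W_\ell=O(4^{-\ell}n_1)$, so the work is $O(n_1)$, in expectation for the N-cycle.

Now let $\varphi\ne0$ be a bilinear function of level $\ell$ that is $L^2$-orthogonal to level $\ell+1$, and put $u(\xi)=\varphi(\xi_1,\xi_2)\min\{\xi_3,1-\xi_3\}$. The inverse inequality gives $\|u\|_{A_\ell}^2\le cH_\ell^{-2}\|u\|^2_{L^2}$. By (2.6), $(1-\delta_\ell)^{-1}\ge c'4^\ell$ for some $c'>0$. Thus the two-grid hypothesis fails for every fixed $k$ as $J$ grows.

**Example 6.2** (unsmoothed aggregation). Let $A$ be the five-point Dirichlet Laplacian, with diagonal entries $4$, on an $a^{J-1}\times a^{J-1}$ grid. Use $a\times a$ aggregates with $a\ge2$. Then $A_\ell$ is $a^{\ell-1}$ times the five-point matrix, and we take $M_\ell=a^{1-\ell}I/8$ for $\ell<J$.

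Let $Q_\ell$ average over blocks of side $a^{\ell-1}$, with $Q_{J+1}=0$, and define $\mathcal P_\ell v_\ell=(Q_\ell-Q_{\ell+1})x$. The discrete Poincaré and Friedrichs inequalities give $\|\mathcal P_\ell v_\ell\|_2^2\le\frac14a^{2\ell}\|x\|_A^2$. Hence
$$\|v_\ell\|^2_{S_\ell^{-1}}\le8a^{1-\ell}\|\mathcal P_\ell v_\ell\|_2^2\le2a^{\ell+1}\|x\|_A^2 .$$
Both cycles therefore converge uniformly in $J$ whenever $k>\sqrt a$.

In contrast, test (2.6) on level $1$ with the vector $\sin\frac{2\pi i}{a+1}\sin\frac{\pi j}{a+1}$, $1\le i,j\le a$, supported on one aggregate. It has mean zero, and $S_1^{-1}\succeq4I$, so $\kappa_{TG}\ge4(a+1)^2/(5\pi^2)$. The criterion $\kappa_{TG}<k^2$ thus requires $k$ of order $a$.

## 7. Conclusions

For SPD Galerkin hierarchies with convergent smoothers, momentum accelerated cycles need neither eigenvalue estimates nor uniform two-grid convergence. The constant $K$ determines $1-\rho$ for the randomized N-cycle up to absolute factors. Under (2.1), the averaged H-cycle is a uniform SPD preconditioner when a slightly stronger weighted constant is bounded, and Theorem 5.3 shows that some strengthening is unavoidable for span methods with a prescribed order. The constants have not been optimized, the worst-case hierarchies of section 5.2 are purely algebraic, and the practical performance of the two cycles remains to be tested.

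## References

[1] Z. Allen-Zhu, Z. Qu, P. Richtárik, and Y. Yuan, *Even faster accelerated coordinate descent using non-uniform sampling*, Proc. ICML, 2016, pp. 1110–1119.

[2] O. Axelsson and P. S. Vassilevski, *Algebraic multilevel preconditioning methods, I*, Numer. Math., 56 (1989), pp. 157–177; *II*, SIAM J. Numer. Anal., 27 (1990), pp. 1569–1590.

[3] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.

[4] R. D. Falgout, P. S. Vassilevski, and L. T. Zikatanov, *On two-grid convergence estimates*, Numer. Linear Algebra Appl., 12 (2005), pp. 471–494.

[5] O. Fercoq and P. Richtárik, *Accelerated, parallel, and proximal coordinate descent*, SIAM J. Optim., 25 (2015), pp. 1997–2023.

[6] M. Griebel, *Multilevel algorithms considered as iterative methods on semidefinite systems*, SIAM J. Sci. Comput., 15 (1994), pp. 547–565.

[7] M. Griebel and P. Oswald, *Stochastic subspace correction methods and fault tolerance*, arXiv:1807.11315.

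[8] X. Hu, P. S. Vassilevski, and J. Xu, *Comparative convergence analysis of nonlinear AMLI-cycle multigrid*, SIAM J. Numer. Anal., 51 (2013), pp. 1349–1369.

[9] Y. T. Lee and A. Sidford, *Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems*, Proc. FOCS, 2013, pp. 147–156.

[10] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Springer, 2004.

[11] C. Niu, Y. He, and X. Hu, *Rejuvenating AMLI-cycle: From Chebyshev polynomials to momentum acceleration*, arXiv:2006.16986, revised version.

[12] C. Niu and X. Hu, *Momentum accelerated multigrid methods*, arXiv:2006.16986, 2020.

[13] Y. Notay and P. S. Vassilevski, *Recursive Krylov-based multigrid cycles*, Numer. Linear Algebra Appl., 15 (2008), pp. 473–487.

[14] P. Oswald, *Multilevel Finite Element Approximation*, Teubner, 1994.

[15] Z. Qu and P. Richtárik, *Coordinate descent with arbitrary sampling I: Algorithms and complexity*, arXiv:1412.8060.

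[16] P. S. Vassilevski, *Multilevel Block Factorization Preconditioners*, Springer, 2008.

[17] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Adv. Neural Inf. Process. Syst., 29 (2016).

[18] J. Xu, *Iterative methods by space decomposition and subspace correction*, SIAM Rev., 34 (1992), pp. 581–613.

[19] J. Xu and L. Zikatanov, *Some observations on Babuška and Brezzi theories*, Numer. Math., 94 (2003), pp. 195–202.
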